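# Tightness of Reward Bounds for Formal Policy Synthesis on Continuous-Space Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kazemi and Soudjani bound the optimal probability of satisfying a linear temporal logic (LTL) specification by two reachability values that depend on a parameter $\zeta<1$. We determine when these bounds become tight as $\zeta\to1$, for Borel state spaces and finitely many inputs. The upper bound is tight on all systems exactly when the specification is a disjunction of a safety and a co-safety property. For any other specification it can equal one while the true probability is zero, and no other non-negative or discounted reward on the labels converges on all systems. The lower bound, built from a deterministic automaton, is tight for all persistence properties, and beyond this class no convergent sum of such rewards works, whatever their signs. For a fixed system with atomless transition laws, we give an exact formula for the largest limiting error of the upper bound and show that "eventually always" attains it. For linear systems with non-degenerate Gaussian noise this error is one unless the state matrix is nilpotent.

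## 1 Introduction

**Motivations.** A common way to apply reinforcement learning (RL) to an LTL specification is to run a Büchi automaton alongside the system. Each accepting transition leads to a rewarding sink with probability $1-\zeta$. Kazemi and Soudjani [5] brought this construction to continuous state spaces. They prove convergence as $\zeta\to1$ when failing paths take a bounded expected number of accepting transitions, uniformly over policies. Because this number depends on the unknown dynamics, they also state an upper and a lower bound that need no assumption [5, Theorem 3].

We ask when these two bounds are tight. The question has a part about the specification, which the learner knows, and a part about the system. We answer both.

**Related Works.** The construction is due to Hahn et al. [4], who prove that it is correct on finite Markov decision processes (MDPs) for $\zeta$ near one. Other translations for finite MDPs use two discount factors [3] or average rewards [9]. Voloshin et al. [15] obtain an error bound with the same type of constant as [5] and leave conditions for its finiteness to future work. Shao [13] lists guarantees in continuous spaces as open.

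The negative results of [1,16] concern sample bounds or exact preservation of optimal policies. They hold already on finite MDPs, where values do converge for every specification. Our negative results concern convergence itself.

In gambling theory, repeated reachability is known to require a transfinite iteration in general [11]. See [14] for Borel models and [7] for countable MDPs. Thus it is not new that many visits need not approximate infinitely many. What we determine is the specifications for which this happens, and the size of the error on a given system.

We borrow the concatenation of increasingly accurate policies from [11], and the classes of specifications from [8,12]. Theorem 2(b) reflects a Hurewicz-type fact: if a Borel set is not $F_\sigma$, the compact sets meeting it form a non-Borel family [6]. Our proof does not use this fact. The index in Section 4 is modelled on Doeblin's condition for Markov chains (see [10]).

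**Main Contributions.** Theorems 1 and 2 give the following classification. "Exact" means that optimal values converge to the optimal satisfaction probability on every system with finitely many inputs.

| Specification | Upper bound of [5] | Exact non-negative or discounted rewards | Exact rewards of any sign |
|---|---|---|---|
| safety $\vee$ co-safety | exact | exist | exist |
| other persistence, e.g. $\Diamond a\wedge\Box c$ | can have error $1$ | none | exist |
| not persistence, e.g. $\Box\Diamond a$ | can have error $1$ | none | none |

The cart-pole specification of [5] lies in the second row. Theorem 3 computes the worst limiting error of the upper bound on a given system, and Theorem 4 evaluates it for linear systems.

**Organisation.** Section 2 fixes notation and states the two problems. Sections 3 and 4 solve them. Section 5 treats a cart and the class of linear systems, and Section 6 lists remaining questions. Proofs are in the appendix.

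## 2 Preliminaries and Problem Statement

### 2.1 Controlled Markov Processes

A controlled Markov process (CMP) $\mathfrak S$ has a Borel state space $\mathcal S$, a **finite** input set $\mathcal U$, non-empty sets $\mathcal U(s)\subset\mathcal U$ that depend on $s$ in a Borel way, and a Borel kernel $T(\cdot\mid s,u)$. Both case studies of [5] have this form. The CMP is *atomless* if no measure $T(\cdot\mid s,u)$ has an atom.

Policies $\rho$ may be randomised and history dependent. We write $P_s^\rho$ and $\mathbb E_s^\rho$ for the law and expectation of paths from $s$.

We use standard dynamic programming [2]. Finite-horizon problems have Borel values and deterministic Borel optimal policies. Letting the horizon grow shows that a reachability problem has a Borel value and, for each $\varepsilon>0$, a deterministic Borel policy that is $\varepsilon$-optimal from every state.

### 2.2 Specifications and Automata

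A Borel labelling $\mathsf L:\mathcal S\to\Sigma$ into a finite alphabet maps a path to its *trace* $\mathsf L(s_0)\mathsf L(s_1)\cdots$. A specification $\psi$ is an LTL formula or, more generally, an $\omega$-regular property. Its language is $W\subset\Sigma^\omega$, and
$$f^*(s):=\sup_\rho P_s^\rho(\text{the trace is in }W).$$

Let $w_{<n}$ be the prefix of $w$ of length $n$, and $[x]$ the set of infinite words with prefix $x$. The sets $[x]$ generate a compact topology. Following [12]:

- *Safety* properties are the closed ones and *co-safety* properties are the open ones.
- A *simple obligation* is a union of a closed and an open set.
- A *persistence* property is a countable union of closed sets, that is, an $F_\sigma$ set.

Landweber's theorem [8] says that an $\omega$-regular language has a deterministic Büchi automaton if and only if its complement is $F_\sigma$.

An *automaton* $\mathcal A=(Q,\Sigma,\delta,q_0,\mathsf{Acc})$ is a finite nondeterministic Büchi automaton with accepting transitions, in which every $\delta(q,\alpha)$ is non-empty. Limit-deterministic automata take this form after each $\epsilon$-move is merged with the next letter.

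### 2.3 The Two Bounds

At a state $(s,q)$ of the product of $\mathfrak S$ and $\mathcal A$, a policy chooses an input and a successor $q'\in\delta(q,\mathsf L(s))$. A deterministic policy on the product induces a policy on $\mathfrak S$.

Let $N$ be the number of accepting transitions taken, and put $\zeta^\infty=0$. The augmented CMP of [5] reaches its sink with probability $\mathbb E[1-\zeta^N]$. The two bounds of [5] are therefore
$$\overline V_\zeta(s):=\sup_\rho\mathbb E^\rho_{s,q_0}[1-\zeta^N]\quad\text{with an automaton for }\psi,$$
$$\underline V_\zeta(s):=\sup_\rho\mathbb E^\rho_{s,q_0}[\zeta^N]\quad\text{with an automaton for }\neg\psi.$$
The first is non-increasing in $\zeta$. We denote its limit as $\zeta\uparrow1$ by $\overline V$.

**Lemma 1.** *Let $h_m(s,q):=\sup_\rho P^\rho_{s,q}(N\ge m)$ and $h_\infty:=\lim_m h_m$. Then $\overline V(s)=h_\infty(s,q_0)$.*

**Definition 1.** An automaton for $\psi$ is *admissible* if $f^*\le\overline V_\zeta$ for all CMPs, labellings and $\zeta\in(0,1)$.

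Deterministic automata are admissible, and [5, Theorem 3] asserts this property for the limit-deterministic automata used there.

*Remark 1.* For the lower bound we use deterministic automata. If the policy may resolve nondeterminism, the inequality $\underline V_\zeta\le f^*$ can fail. A policy that stays in the initial part of a limit-deterministic automaton has $N=0$, whatever the system does.

### 2.4 Problem Statement

**Problem 1.** For which specifications do the bounds converge to $f^*$ on all CMPs? Can a different reward cover more specifications?

**Problem 2.** Given a CMP and a state $s$, what is the largest value of $\overline V(s)-f^*(s)$ over all specifications, automata and labellings?

## 3 Tightness for a Given Specification

### 3.1 Reward Schemes

To answer the second part of Problem 1, we allow rewards with unbounded memory and additional choices for the policy.

**Definition 2.** A *reward scheme* consists, for each $k\in\mathbb N$, of a finite non-empty set $\Gamma_k$ of auxiliary moves and a function $r_k:(\Sigma\times\Gamma_k)^+\to\mathbb R$. For each $k$, the return
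$$F_k(w,\gamma):=\sum_{t\ge0}r_k\big((w_0,\gamma_0)\cdots(w_t,\gamma_t)\big)$$
must converge everywhere and be bounded. The policy chooses $\gamma_t$ together with $u_t$. Let $J_k(s)$ be the supremum of the expected return when $w$ is the trace.

The scheme is *exact for $\psi$* if $J_k(s)\to f^*(s)$ for every CMP, labelling and state. It has *summable penalties* if, for each $k$, the reward at time $t$ is at least $-b_{k,t}$, for constants $b_{k,t}\ge0$ with $\sum_tb_{k,t}<\infty$.

Non-negative rewards have summable penalties. So do rewards on episodes of bounded length, and bounded rewards whose discount factors are bounded away from one for each $k$.

The upper bound is such a scheme. Take $\zeta_k\uparrow1$ and $\Gamma_k=Q$, pay $(1-\zeta_k)\zeta_k^{j-1}$ at the $j$th accepting transition, and pay nothing once an illegal move is made. The lower bound is the scheme that pays one initially and subtracts these amounts. Its penalties are in general not summable, since they can arrive arbitrarily late.

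### 3.2 The Classification

A *test system* is a scalar system $s_{t+1}=g(s_t,u_t)+\eta_t$ with two inputs, smooth maps $g(\cdot,u)$, and independent disturbances uniform on $[-1,1]$.

**Theorem 1.**

*(a) Let $\psi$ be a simple obligation. For every automaton for $\psi$, every CMP and every labelling, $\overline V\le f^*$. Equality holds if the automaton is admissible. Moreover, $\psi$ has an exact scheme with non-negative rewards on episodes of bounded length.*

*(b) Let $\psi$ be any other specification. For every automaton for $\psi$ there are a labelled test system and a state $s$ with*
$$f^*(s)=0\qquad\text{and}\qquad\overline V_\zeta(s)=1\quad\text{for all }\zeta\in(0,1).$$
*No scheme with summable penalties is exact for $\psi$, even on test systems alone.*

**Theorem 2.**

*(a) Let $\psi$ be a persistence property and take a deterministic automaton for $\neg\psi$. Then $\underline V_\zeta\uparrow f^*$ for every CMP and labelling.*

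*(b) If $\psi$ is not a persistence property, no reward scheme is exact for $\psi$, even on test systems alone.*

Part (a) of Theorem 2 is a simple exchange of suprema. The converses show that each bound already covers every specification that a reward of its kind can cover.

Simple obligations are persistence properties. For them the gap $\overline V_\zeta-\underline V_\zeta$ tends to zero with no assumption on the dynamics. A policy that is $\varepsilon$-optimal for $\underline V_\zeta$ is optimal for $\psi$ up to this gap plus $\varepsilon$.

The negative statements rest on two lemmas. The first builds a system in which a decision can be postponed indefinitely. The second shows what exactness on such systems forces.

**Lemma 2.** *Let $w^n\to w$ in $\Sigma^\omega$. There are an infinite set $I\subset\mathbb N$, a labelled test system and an initial state with the following properties. Every trace lies in $K:=\{w\}\cup\{w^n:n\in I\}$, and every word of $K$ is produced with probability one by some input sequence.*

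**Lemma 3.** *Suppose a scheme is exact for $\psi$ on test systems, and let $E_k:=\{w:F_k(w,\gamma)>1/2\text{ for some }\gamma\}$. Then every word outside $W$ has a prefix $x$ such that*
$$[x]\cap W=\bigcup_{k\ge|x|}\big([x]\cap E_k\big).\tag{1}$$

*Remark 2.* Allowing rewards to read the sequence of states does not give exactness on all CMPs either. The proof of Lemma 2 can use finite words themselves as states, and then the state sequence is a function of the trace. Limit-inferior averages that may fail to converge are outside Definition 2.

## 4 Tightness for a Given System

The upper bound does not charge for time spent between accepting transitions. A policy can therefore wait for a rare state from which failure takes a long time. We now measure how reliably such states can be reached.

**Definition 3.** For a Borel set $D\subset\mathcal S$, let
$$e_n(s,D):=\sup_{\rho,\tau}P_s^\rho(s_\tau,s_{\tau+1},\dots,s_{\tau+n}\in D),$$
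where $\tau$ ranges over bounded stopping times. The *escape index* is
$$e(s):=\sup_{D_n\downarrow\emptyset}\ \lim_{n\to\infty}e_n(s,D_n),$$
with the supremum over decreasing sequences of Borel sets with empty intersection.

The limit exists by monotonicity. The index involves no specification and no labelling.

**Theorem 3.** *Fix a CMP and a state $s$.*

*(a) For every specification, automaton and labelling, $\overline V(s)\le f^*(s)+e(s)$.*

*(b) If the CMP is atomless, there is a labelling for which $\Diamond\Box a$ has $f^*(s)=0$, while $\overline V(s)=e(s)$ for every admissible automaton.*

**Corollary 1.** *On an atomless CMP, the maximum in Problem 2 exists and equals $e(s)$. The upper bound is tight at $s$ for all specifications, admissible automata and labellings if and only if $e(s)=0$.*

Part (b) needs two more lemmas. The first shows that no choice of automaton avoids the error. The second supplies obstacles that are unlikely to be met early, but that no policy can avoid for long.

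**Lemma 4.** *Admissible automata for $\Diamond\Box a$ exist. For each of them and each $m$ there is $k(m)$ such that, on every labelled CMP,*
$$h_m(s,q_0)\ge e_k\big(s,\{s':a\text{ holds at }s'\}\big)\qquad\text{for all }k\ge k(m).$$

**Lemma 5.** *Fix an atomless CMP, a state $s$, $H\in\mathbb N$ and $\varepsilon>0$. There are a Borel set $C$ and an integer $M>H$ such that every policy satisfies*
$$P_s^\rho(s_t\in C\text{ for some }t\le H)\le\varepsilon,\qquad P_s^\rho(s_t\in C\text{ for some }H<t\le M)\ge1-\varepsilon.$$

## 5 Case Studies

### 5.1 A Cart Near a Wall

The cart-pole task in [5] has the form $\Diamond a\wedge\Box c$. The upper bound for this formula can fail even when the pole is removed. Consider
$$p_{t+1}=p_t+v_t,\qquad v_{t+1}=v_t+u_t+\eta_t,$$
with $u_t\in\{-1,1\}$ and independent $\eta_t$ uniform on $[-\frac12,\frac12]$. Let $c$ mean $p\ge0$, and let $a$ mean $v<0$ and $v^2>3p$. Use the usual deterministic automaton, whose transitions are accepting after $a$ has been seen and for as long as $c$ has always held.

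**Proposition 1.** *From $(p,v)=(0,0)$ we have $f^*=0$ and $\overline V_\zeta=1$ for every $\zeta\in(0,1)$.*

In the target region the cart is too fast to stop. By first driving far away, it can make the interval between reaching the target and hitting the wall as long as it likes.

### 5.2 Linear Systems

Consider $s_{t+1}=As_t+Bu_t+\eta_t$ on $\mathbb R^d$, with a finite set of inputs that are all available at every state. Assume that the $\eta_t$ are independent and have a common Lebesgue density.

**Theorem 4.** *If $A$ has spectral radius below one and $A^d\eta_0$ has bounded support, then $e\equiv0$. Otherwise $e\equiv1$. In particular, with non-degenerate Gaussian noise, $e\equiv1$ unless $A$ is nilpotent.*

Stability therefore does not make the upper bound tight, and the labelling need not be complicated.

**Example 1.** Let $s_{t+1}=s_t/2+\eta_t$ with standard normal noise, and let $a$ mean $s>0$. This ergodic chain visits every non-empty open interval infinitely often, so $\Diamond\Box a$ has probability zero. Stop when the chain first exceeds a sufficiently high level. It then stays positive for $k$ further steps with probability as close to one as desired. By Lemmas 1 and 4, $\overline V_\zeta\equiv1$ for every $\zeta$ and every admissible automaton.

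If the noise is truncated at any level, Theorems 3 and 4 instead give $\overline V=f^*$ for all specifications, admissible automata and labellings.

## 6 Future Work

We have characterised the specifications for which the upper and lower bounds of [5] are always tight, and the atomless systems on which the upper bound is always tight. The results concern limits of optimal values and give no rates or sample bounds. The labelling in Theorem 3(b) is only Borel, and the worst error over polyhedral labellings remains to be found. We also do not know the analogue of the escape index when only deterministic automata are allowed, or when waiting is discounted as in [3].

## 7 Appendix

### 7.1 Proofs for Sections 2 and 3

**Proof of Lemma 1.** For every $m$,
$$(1-\zeta^m)\mathbf 1_{N\ge m}\le1-\zeta^N\le\mathbf 1_{N\ge m}+1-\zeta^m.$$
Take expectations and suprema. Letting $m\to\infty$ on the left gives $h_\infty\le\overline V_\zeta$. Letting $\zeta\to1$ and then $m\to\infty$ on the right gives $\overline V\le h_\infty$. ∎

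**Proof of Lemma 2.** Choose $I$ so that either $w^n=w$ for all $n\in I$, or the first positions at which $w^n$ differs from $w$ are positive and strictly increasing along $I$. The non-empty prefixes of words in $K$ form a tree in which each node has one or two children. Its infinite branches are exactly the words of $K$. At each node assign a child to each of the two inputs, using all children.

Number the nodes. Give node $i$ the interval $[4i-1,4i+1]$, labelled by the last letter of that node. On this interval let $g(\cdot,u)$ equal the centre of the interval of the child assigned to $u$. Extend $g$ smoothly, label the remaining points by a fixed letter, and start in the interval of the root. The inputs then determine the sequence of nodes, regardless of the noise. ∎

**Proof of Lemma 3.** In the system of Lemma 2,
$$J_k=\sup_{w'\in K}\sup_\gamma F_k(w',\gamma),$$
and $f^*$ is one or zero according to whether $K$ meets $W$. Taking $K$ to be a singleton shows that each word of $W$ lies in $E_k$ for all large $k$. This gives the inclusion $\subset$ in (1) for every $x$.

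Let $w\notin W$ and suppose the other inclusion fails for all its prefixes. For every $n$ there are then $k_n\ge n$ and $w^n\in([w_{<n}]\cap E_{k_n})\setminus W$. Apply Lemma 2 to $w^n\to w$. The resulting system has $f^*=0$ and $J_{k_n}>1/2$ for all $n\in I$, contradicting exactness. ∎

**Proof of Theorem 1.** Call a finite word $x$ *good* if $[x]\subset W$, and *reduced* if $[x]\cap W$ is open. Good words are reduced, and both properties pass to extensions. Define
$$O:=\{w:w\text{ has a good prefix}\},\qquad Z_n:=\{w:w_{<n}\text{ is not reduced}\},\qquad Z:=\bigcap_nZ_n.$$
The set $O$ is open, $Z$ is closed, and $W\setminus Z=O$. We claim that
$$\psi\text{ is a simple obligation}\iff Z\subset W.\tag{2}$$
If $Z\subset W$, then $W=Z\cup O$. Conversely, let $W=Z'\cup O'$ with $Z'$ closed and $O'$ open. A word outside $W$ has a prefix $x$ with $[x]\cap Z'=\emptyset$, and this prefix is reduced.

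*Part (a).* Fix a complete deterministic parity automaton $\mathcal D$ for $W$. Whether a word is good, or reduced, depends only on the state it reaches in $\mathcal D$, so we apply these terms to states too. Let $\kappa$ be $|Q|$ times the number of states of $\mathcal D$.

*Step 1: if a run of $\mathcal A$ on $w$ has more than $n+\kappa$ accepting transitions, then $w\in Z_n\cup O$.* Suppose $w_{<n}$ is reduced. There are positions $n\le i<j$ at which the run takes accepting transitions and the pair of current states of $\mathcal A$ and $\mathcal D$ is the same. The word $w'=w_{<i}(w_i\cdots w_{j-1})^\omega$ is accepted by $\mathcal A$. It has a reduced prefix, so it has a good prefix. Every state that $\mathcal D$ visits on $w'$ is also visited on $w$. Hence $w\in O$.

*Step 2: $\lim_n\sup_\rho P_s^\rho(Z_n\cup O)\le f^*(s)$.* Work on the product with $\mathcal D$, with states $y$, initial state $y_0$ and kernel $T'$. Let $R$ be the set of product states with a reduced automaton component. Let $\chi(y)$ be the optimal probability of reaching a good automaton state. Put $\nu_n=\chi$ on $R$, and outside $R$ put
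$$\nu_0=1,\qquad\nu_{n+1}(y)=\max_u\int\nu_n(y')\,T'(dy'\mid y,u).$$
Induction on $n$ gives $P_s^\rho(Z_n\cup O)\le\nu_n(y_0)$ for every policy.

The functions $\nu_n$ decrease to a Borel function $\nu$. Since the maximum is over a finite set, $\nu(y)=\max_u\int\nu(y')\,T'(dy'\mid y,u)$ outside $R$. Use the first maximising input until the hitting time $\sigma$ of $R$. Then $\nu(y_{t\wedge\sigma})$ is a martingale with values in $[0,1]$, so
$$\nu(y_0)\le P(\sigma=\infty)+\mathbb E[\chi(y_\sigma);\sigma<\infty].$$
If $\sigma=\infty$, the trace lies in $Z\subset W$. At a finite time $\sigma$, switch to an $\varepsilon$-optimal policy for $\chi$. This policy satisfies $\psi$ with probability at least $\nu(y_0)-\varepsilon$, which proves Step 2.

The two steps and Lemma 1 give $\overline V\le f^*$. Admissibility gives the reverse inequality.

For the last claim, let the $k$th episode read $k$ letters and pay one if this prefix is good or is not reduced. By (2), these returns converge pointwise to $\mathbf 1_W$, so $\liminf J_k\ge f^*$. They are at most $\mathbf 1_{Z_k\cup O}$, so Step 2 gives $\limsup J_k\le f^*$.

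*Part (b).* By (2), choose $w\in Z\setminus W$. For each $n$, the set $[w_{<n}]\cap W$ is not open, so it contains a word with no good prefix. Fix an accepting run on that word, and a prefix of length at least $n$ on which the run takes at least $n$ accepting transitions. This prefix has an extension $w^n\notin W$.

Apply Lemma 2 to $w^n\to w$. No trace satisfies $\psi$, so $f^*=0$. Producing $w^n$ and following the chosen run along the prefix gives $N\ge n$ with probability one. Thus $\overline V_\zeta=1$.

Finally, suppose a scheme with summable penalties is exact on test systems. Let $S_{k,t}$ be the sum of its rewards up to time $t$, a continuous function of $(w,\gamma)$. Then
$$F_k=\sup_t\Big(S_{k,t}-\sum_{i>t}b_{k,i}\Big).$$
So $\{F_k>1/2\}$ is open, and so is its projection $E_k$. By Lemma 3, every word outside $W$ has a reduced prefix. By (2), $\psi$ is a simple obligation, a contradiction. ∎

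**Proof of Theorem 2.** *Part (a).* The automaton exists by Landweber's theorem. A trace satisfies $\psi$ exactly when $N<\infty$, and $\zeta^N\uparrow\mathbf 1_{N<\infty}$. Hence
$$\sup_\zeta\sup_\rho\mathbb E^\rho[\zeta^N]=\sup_\rho\sup_\zeta\mathbb E^\rho[\zeta^N]=f^*.$$

*Part (b).* Suppose a scheme is exact on test systems. With the partial sums $S_{k,t}$ as above,
$$\{F_k>\tfrac12\}=\bigcup_{i,j\ge1}\ \bigcap_{t\ge j}\{S_{k,t}\ge\tfrac12+\tfrac1i\}.$$
This is a countable union of compact sets, so its projection $E_k$ is $F_\sigma$. Let $X$ be the set of finite words satisfying (1). By Lemma 3, the closed set $\Sigma^\omega\setminus\bigcup_{x\in X}[x]$ is contained in $W$. Thus $W$ is the union of this closed set and the countably many $F_\sigma$ sets $[x]\cap W$ with $x\in X$. Therefore $\psi$ is a persistence property. ∎

### 7.2 Proofs for Section 4

Fix the initial state $s$. Let $\rho_{\mathrm u}$ choose uniformly among the available inputs at every step, and define the probability measure
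$$\mu:=\sum_{t\ge0}2^{-t-1}P_s^{\rho_{\mathrm u}}(s_t\in\cdot\,).$$
Under any policy, the law of $s_t$ is at most $|\mathcal U|^t$ times its law under $\rho_{\mathrm u}$. With $c_H:=2(2|\mathcal U|)^H$, it follows that
$$P_s^\rho(s_t\in D\text{ for some }t\le H)\le c_H\,\mu(D)\tag{3}$$
for all policies $\rho$ and Borel sets $D$.

**Proof of Theorem 3(a).** By Egorov's theorem there are increasing Borel sets $K_n$, whose union has full $\mu$-measure, such that $h_m\to h_\infty$ uniformly on each $K_n\times Q$. Put $D_n:=\mathcal S\setminus K_n$. By (3), the null set $\bigcap_nD_n$ is almost surely never visited from $s$, so removing it does not change $e_n(s,D_n)$. Hence
$$\lim_ne_n(s,D_n)\le e(s).\tag{4}$$

Fix $n\ge1$ and $\beta\in(0,1)$, and define the Borel set
$$G:=\Big\{s':\sup_\rho P^\rho_{s'}(s_0,\dots,s_n\in D_n)>1-\beta\Big\}.$$
On first entering $G$, a policy can switch to an optimal policy for this finite-horizon event. Truncating the entrance time and letting the truncation grow gives
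$$(1-\beta)\sup_\rho P_s^\rho(\Diamond G)\le e_n(s,D_n).\tag{5}$$
Also, from every state and under every policy, $K_n\cup G$ is met within $n$ steps with probability at least $\beta$. This is immediate in $G$, and outside $G$ it follows from the definition of $G$.

*One round.* Let $\bar h$ equal $1$ on $G\times Q$ and $h_\infty$ elsewhere. Given $\varepsilon>0$, choose $\ell$ such that $K_n\cup G$ is met within $\ell$ steps with probability at least $1-\varepsilon$, from every state and under every policy. Choose $m$ with $h_m\le h_\infty+\varepsilon$ on $K_n\times Q$. Then $h_m\le\bar h+\varepsilon$ on $(K_n\cup G)\times Q$.

From a product state $x\notin G\times Q$, follow a deterministic $\varepsilon$-optimal policy for $h_{m+\ell+1}$. Let $\theta$ be the time just after the first accepting transition. The round ends at the first time $\sigma\ge\theta$ with $s_\sigma\in K_n\cup G$.

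The event $\{\theta<\infty,\ \sigma>\theta+\ell\}$ has probability at most $\varepsilon$. If $\sigma\le\theta+\ell<\infty$, at most $\ell+1$ accepting transitions precede time $\sigma$. Therefore
$$\bar h(x)-\varepsilon\le P(N\ge m+\ell+1)\le\varepsilon+\mathbb E[h_m(x_\sigma);\sigma<\infty],$$
and so
$$\mathbb E[\bar h(x_\sigma);\sigma<\infty]\ge\bar h(x)-3\varepsilon.\tag{6}$$

*Concatenation.* From $(s,q_0)$, play successive rounds, using $\varepsilon2^{-j}$ in place of $\varepsilon$ in round $j\ge1$. If a round would start in $G\times Q$, play no more rounds and continue with a fixed policy.

Define $Y_j$ to be $0$ if one of the first $j$ rounds lasts forever. Otherwise let $Y_j$ be the value of $\bar h$ at the end of round $j$, or $1$ if the rounds stopped earlier. Put $Y_0=\bar h(s,q_0)$. By (6), $\mathbb EY_j\ge\bar h(s,q_0)-3\varepsilon$ for all $j$.

Since $Y_j\le1$, the probability that no round lasts forever is at least $h_\infty(s,q_0)-3\varepsilon$. On that event, either $G$ is visited or infinitely many rounds are completed. In the second case $N=\infty$, so the trace satisfies $\psi$. Lemma 1 and (5) give
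$$\overline V(s)-3\varepsilon\le f^*(s)+\frac{e_n(s,D_n)}{1-\beta}.$$
Let $\varepsilon\to0$, then $\beta\to0$, then $n\to\infty$, and use (4). ∎

**Proof of Lemma 4.** Consider the usual automaton, which may jump at any time to a state that accepts while $a$ holds and otherwise moves to a rejecting sink. Fix a policy, and let $\pi_t$ be the conditional probability, given the history at time $t$, that $a$ holds from $t$ onwards. By Lévy's zero-one law, $\pi_t\to1$ almost surely on the event $\Diamond\Box a$. Jumping when $\pi_t$ first exceeds $1-\varepsilon$ gives $P(N=\infty)\ge(1-\varepsilon)P(\Diamond\Box a)$. So this automaton is admissible.

Now take any admissible automaton, and write $a,b$ for the two letters. Consider the Markov chain with states $x_a,x_b,z$, labelled $a,b,a$. The state $z$ is absorbing, and from the other two the next state is uniform. Here $f^*\equiv1$. Define
$$\iota(y,q):=\inf_\rho\mathbb E^\rho_{y,q}[2^{-N}],\qquad Q_*:=\{q:\iota(y,q)=0\text{ for all three states }y\}.$$
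Admissibility with $\zeta=1/2$ gives $q_0\in Q_*$. For $q\in Q_*$ and $\alpha\in\{a,b\}$,
$$0=\iota(x_\alpha,q)\ge\frac16\min_{q'\in\delta(q,\alpha)}\sum_y\iota(y,q').$$
Thus $q$ has an $\alpha$-successor in $Q_*$.

Since $\iota(z,q)=0$, there are runs from $q$ on $a^\omega$ with arbitrarily many accepting transitions. Choose $k(m)$ such that every $q\in Q_*$ has a run on $a^{k(m)}$ with at least $m$ of them.

On any CMP, given $\rho$ and $\tau$, keep the automaton in $Q_*$ until time $\tau$, and then follow such a run while the letters are $a$. If $a$ holds at times $\tau,\dots,\tau+k$ with $k\ge k(m)$, then $N\ge m$. ∎

**Proof of Lemma 5.** Choose $\lambda\in(0,1)$ with $3\lambda c_H\le\varepsilon$, and $M>H$ with $(1-\lambda/2)^{M-H}\le\varepsilon/2$. Let $\mathcal P_j$ be a refining sequence of finite Borel partitions of $\mathcal S$ that separates points, and put
$$\kappa_j(x,u):=\sum_{I\in\mathcal P_j}T(I\mid x,u)^2.$$
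This is the probability that two independent samples from $T(\cdot\mid x,u)$ share a cell. It decreases to the probability that they coincide, which is zero because the CMP is atomless.

Form a random set $C$ by including each cell of $\mathcal P_j$ independently with probability $\lambda$. Then $T(C\mid x,u)$ has mean $\lambda$ and variance at most $\lambda\kappa_j(x,u)$. Let
$$B_C:=\{x:T(C\mid x,u)<\lambda/2\text{ for some }u\in\mathcal U(x)\}.$$
The mean of $\mu(C)$ is $\lambda$. By Chebyshev's inequality, the mean of $\mu(B_C)$ is at most
$$\beta_j:=\frac4\lambda\int\sum_{u\in\mathcal U(x)}\kappa_j(x,u)\,\mu(dx),$$
which tends to zero. Fix $j$ with $3\beta_jc_M\le\varepsilon/2$. By Markov's inequality, some realisation satisfies both $\mu(C)\le3\lambda$ and $\mu(B_C)\le3\beta_j$.

For this realisation, (3) gives the first claim. It also shows that $B_C$ is visited by time $M$ with probability at most $\varepsilon/2$. From outside $B_C$, every input leads into $C$ with probability at least $\lambda/2$. So the probability of avoiding $B_C$ up to time $M$ and avoiding $C$ during $(H,M]$ is at most $(1-\lambda/2)^{M-H}\le\varepsilon/2$. ∎

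**Proof of Theorem 3(b).** Put $M_0=0$. For $k=1,2,\dots$, make the following choices.

1. Choose a Borel set $D^k$ with $e_k(s,D^k)>e(s)-2^{-k}$ and $c_{M_{k-1}}\mu(D^k)\le2^{-k}$. A sufficiently late member of a nearly optimal sequence in Definition 3 has both properties.
2. Choose $\rho_k$ and a bounded stopping time $\tau_k$ such that $s_{\tau_k},\dots,s_{\tau_k+k}\in D^k$ with probability greater than $e(s)-2^{-k}$. Choose an integer $H_k\ge M_{k-1}$ that bounds $\tau_k+k$.
3. Apply Lemma 5 with $H_k$ and $2^{-k}$ to obtain $C_k$ and $M_k$.

Let $a$ hold exactly outside the set
$$C:=\bigcup_{k\ge1}\Big(C_k\setminus\bigcup_{j>k}D^j\Big).$$

Fix any policy. By (3) and the first choice, it visits $\bigcup_{j>k}D^j$ by time $M_k$ with probability at most $\sum_{j>k}2^{-j}=2^{-k}$. By the third choice, it therefore visits $C$ during $(H_k,M_k]$ with probability at least $1-2^{1-k}$. These intervals are disjoint. By the Borel–Cantelli lemma, $C$ is almost surely visited infinitely often. Hence $f^*(s)=0$.

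Next, $D^k\cap C\subset\bigcup_{j\ge k}C_j$. Since $H_k\le H_j$ for $j\ge k$, this union is visited by time $H_k$ with probability at most $2^{1-k}$. Using $\rho_k$ and $\tau_k$, we obtain
$$e_k(s,\mathcal S\setminus C)\ge e(s)-3\cdot2^{-k}.$$
Letting $k\to\infty$ in Lemma 4 gives $h_m(s,q_0)\ge e(s)$ for every $m$. So $\overline V(s)\ge e(s)$ by Lemma 1, and part (a) gives equality. Since admissible automata for $\Diamond\Box a$ exist, Corollary 1 follows. ∎

### 7.3 Proofs for Section 5

**Proof of Proposition 1.** Suppose $a$ holds at time $t$, and put $b=-v_t>0$. The velocity grows by at most $3/2$ per step. For $n=\lceil2b/3\rceil$,
$$p_{t+n}\le p_t-\sum_{i<n}\Big(b-\frac{3i}2\Big)\le p_t-\frac{b^2}3<0.$$
So reaching $a$ forces a violation of $c$, and $f^*=0$.

Now apply $u=1$ for $H$ steps and $u=-1$ afterwards. Then $p_H\ge H(H-1)/4$, and from time $H$ the velocity falls by between $1/2$ and $3/2$ per step. Let $t$ be the last time with $p_t\ge0$, and put $b=-v_t$. Then $b>p_t$, and $c$ holds at all times up to $t$.

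At most $2b+1$ of these times have negative velocity, and each reduces the position by at most $b$. Hence $b(2b+1)>p_H$, so $b\to\infty$ with $H$, uniformly over the noise.

Fix $m$. For large $H$ we have $t-m\ge H$ and
$$v_{t-m}\le-b+\tfrac32m<0,\qquad3p_{t-m}\le3(m+1)b<\big(b-\tfrac32m\big)^2.$$
Thus $a$ holds at time $t-m$, and $N\ge m$ with probability one. As $m$ is arbitrary, $\overline V_\zeta=1$. ∎

**Proof of Theorem 4.** The process $z_t:=A^ds_t$ satisfies
$$z_{t+1}=Az_t+A^d(Bu_t+\eta_t).\tag{7}$$

*The case $e\equiv0$.* Under the two hypotheses, (7) shows that $z_t$ is almost surely bounded by a constant that depends on the initial state but not on $t$ or the policy. For a bounded stopping time $\tau$,
$$s_{\tau+d}=z_\tau+\sum_{i<d}A^iBu_{\tau+d-1-i}+\xi,\qquad\xi:=\sum_{i<d}A^i\eta_{\tau+d-1-i}.$$
The variable $\xi$ is independent of the history at $\tau$ and has a fixed density. A union bound over the input sequences of length $d$ gives a constant $R$ such that, for $n\ge d$,
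$$e_n(s,D_n)\le|\mathcal U|^d\sup_{\|y\|\le R}P(y+\xi\in D_n).$$
Translation is continuous in $L^1$, so the functions $y\mapsto P(y+\xi\in D_n)$ are continuous. If $D_n\downarrow\emptyset$, they decrease to zero. Dini's theorem gives $e(s)=0$.

*The case $e\equiv1$.* Use a constant input, and put $D_n:=\{s':\|A^ds'\|>n\}$. The process $z_t$ lies in the range of $A^d$, on which $A$ is invertible. By (7), for fixed $n$, the probability that $s_0,\dots,s_n\in D_n$ tends to one as $\|z_0\|\to\infty$. If $z_t$ is almost surely unbounded, we may stop when it exceeds a high level, truncate this time, and obtain $e_n(s,D_n)=1$. It remains to prove unboundedness.

If $A^d\eta_0$ has unbounded support, then $z_{t+1}-Az_t$ is almost surely unbounded, and so is $z_t$.

Otherwise $A$ has an eigenvalue $\lambda$ with $|\lambda|\ge1$. Let $\ell\ne0$ be a complex row vector with $\ell A=\lambda\ell$, and put $y_t:=\ell s_t=\lambda^{-d}\ell z_t$. The variable $\ell\eta_0$ is bounded, and it is not constant because $\eta_0$ has a density. We have $y_{t+n}=\lambda^ny_t+\Xi_n$, where $\Xi_n$ is independent of the history at time $t$, has a law that does not depend on $t$, and has variance at least $n\operatorname{Var}(\ell\eta_0)$.

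Given $R$, choose $n$ so large that the support of $\Xi_n$ contains two points more than $2R$ apart. Sufficiently small neighbourhoods of these points each have probability at least some $\beta>0$, and every disc of radius $R$ misses one of them. Thus $|y_{t+n}|>R$ has conditional probability at least $\beta$, whatever the history at time $t$. It follows that $\sup_t|y_t|>R$ almost surely. Since $R$ is arbitrary, $y_t$ and hence $z_t$ are almost surely unbounded.

For non-degenerate Gaussian noise, $A^d\eta_0$ has bounded support exactly when $A^d=0$. ∎
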